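# The Frontier Between the Two Glass Phases of a Spin-1 Model with Random Biquadratic Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-range spin-1 model with independent centered Gaussian bilinear and biquadratic couplings, of variances $J^2/N$ and $K^2/N$, is expected to have paramagnetic, biquadratic spin-glass and spin-glass phases. We prove this and give an exact criterion for each phase, for all $J,K,T>0$ and any crystal field that is zero or favors $S=\pm1$. Spin-glass order is absent exactly when $T\ge J/2$ and $T^2\ge J^2Q_*$, where $Q_*$ is the largest overlap in the Parisi solution of an associated lattice gas. The order sets in continuously. Between the two glass phases, replica-symmetry breaking strictly enlarges the spin-glass phase. When $T\ge J/2$ and $T^2>J^2Q_*$, the rescaled spin overlap is asymptotically a mixture of Gaussians, whose variance is an explicit function of the biquadratic overlap.

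**Keywords:** Spin Glasses; Biquadratic Couplings; Replica-Symmetry Breaking.

## I. Introduction

The mean-field theory of spin glasses now has a rigorous basis. Parisi's formula was proved by Guerra and Talagrand [1,2] and later extended to general and vector spins [3–5]. Extracting a phase diagram from it is a separate problem, on which much progress has been made for Ising spins. The de Almeida–Thouless line [6] is exact for the Sherrington–Kirkpatrick model [7–9], the Parisi measure beyond that line is supported on an interval [10], and the Gardner transition of the pure $p$-spin model has been established [11]. Each of these models has a single overlap.

Spin-1 glasses [12] can have two. De Araújo, da Costa and Nobre [13] studied the competition between random bilinear and biquadratic couplings by the replica method. Between the paramagnet and the spin glass they found a *biquadratic spin glass*, in which the occupations $S_i^2$ are glassy while the signs remain disordered. They could compute its frontier with the spin glass only within the replica-symmetric solution, which is unstable on both sides. They left open where the frontier lies in the full Parisi solution.

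Our purpose is to answer this question and to prove that the three phases exist, in zero crystal field or in one that favors $S=\pm1$. The replica-symmetric frontier is $T^2=J^2Q_0$, where $Q_0$ is the biquadratic overlap. We show that $Q_0$ must be replaced by the top $Q_*$ of the support of a scalar Parisi measure, and that $Q_*>Q_0$ in the biquadratic spin glass.

A local stability calculation suggests this replacement but cannot justify it. The biquadratic spin glass is marginally stable, so the two overlaps could jump together before the local threshold is reached. The density could also jump. The main work is to exclude both possibilities for every $K$.

We use several known methods: Toninelli's perturbation [7], the second-moment method [14], and Talagrand's two-replica bounds and cavity method [2]. The two-replica bound is used much as in W.-K. Chen's work on spiked tensors [15]. Our Lemma 3 adapts to broken replica symmetry an estimate from Refs. [8,9], through a transformation of the field density that also appears in Ref. [10]. For Ising spins, an overlap central limit theorem in the replica-symmetric region is proved in Ref. [16].

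Section II defines the model and recalls the variational formulas. Section III studies the solution without spin-glass order. Section IV determines when that solution is the equilibrium one, and obtains the phase diagram and the fluctuations. Section V concludes. The central inequality is proved in Appendix A.

## II. The Model and its Free-Energy Density

The Hamiltonian is

$$H=-\sum_{i<j}J_{ij}S_iS_j-\sum_{i<j}K_{ij}S_i^2S_j^2-D\sum_iS_i^2,\qquad S_i\in\{-1,0,1\}. \tag{1}$$

The couplings are independent centered Gaussians with variances $J^2/N$ and $K^2/N$. **Throughout, $J,K,T>0$ and $D\ge0$.** The model of Ref. [13] is $D=0$. With $\beta=1/T$, put

$$a=\beta^2J^2,\qquad b=\beta^2K^2,\qquad d=\beta D+\ln2,\qquad n_i=S_i^2.$$

For replicas $l,l'$ define

$$p_l=\frac1N\sum_in_i^l,\qquad q_{ll'}=\frac1N\sum_iS_i^lS_i^{l'},\qquad Q_{ll'}=\frac1N\sum_in_i^ln_i^{l'}.$$

We write $\nu$ for the Gibbs average followed by the disorder average, and $F=-\beta f=\lim N^{-1}\mathbb E\ln Z$. The letter $\xi$ denotes a standard Gaussian variable, with density $\phi$ and distribution function $\mathsf N$.

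Let $\mathcal H$ be the random part of $-\beta H$. Its covariance is $\frac N2(aq_{12}^2+bQ_{12}^2)+O(1)$. We omit the bounded term, which changes free energies and their derivative formulas by $O(1/N)$.

Let $\pi$ give weight $1$ to $S=0$ and weight $\frac12$ to each of $S=\pm1$. Define the corrected partition function and its free energy by

$$\hat Z=\int e^{\mathcal H-\frac12\operatorname{Var}\mathcal H+N\lambda p_1}\,d\pi^{\otimes N},\qquad \hat F_N(a,\lambda)=\frac1N\mathbb E\ln\hat Z.$$

The limit $\hat F$ exists and is convex in $\lambda$. Since $dp+\frac{a+b}4p^2=\max_\lambda[\lambda p-\frac{(\lambda-d)^2}{a+b}]$ and $p_1$ takes only $N+1$ values, Gaussian concentration gives

$$F=\max_\lambda\Big[\hat F(a,\lambda)-\frac{(\lambda-d)^2}{a+b}\Big]. \tag{2}$$

By Jensen's inequality, $\hat F(a,\lambda)\le\hat F(0,\lambda)$. Replacing $\hat F(a,\lambda)$ by $\hat F(0,\lambda)$ in (2) gives $F_{\rm ann}\ge F$, the value obtained when the bilinear couplings alone are annealed.

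We need Guerra's bound in the following form [1,3,5]. Let $\Sigma$ be a finite set with a positive measure $\pi'$, and let $\mathbf s,\mathbf n:\Sigma\to\mathbb R^r$. Let $\mathcal H'$ be a centered Gaussian field on $\Sigma^N$ with covariance $\frac N2(a|\mathbf q|^2+b|\mathbf Q|^2)$. Here $\mathbf q,\mathbf Q$ are the $r\times r$ overlap matrices of $\mathbf s,\mathbf n$, and $|\cdot|$ is the Frobenius norm.

A *trial state* consists of exponents $0=m_0<m_1\le\dots\le m_{k+1}=1$ and symmetric matrices $0\le A_0\le\dots\le A_k$, $0\le B_0\le\dots\le B_k$. Let $x=\sum_jx_j$ and $y=\sum_jy_j$, where the terms are independent centered Gaussians with covariances $a(A_j-A_{j-1})$ and $b(B_j-B_{j-1})$, and $A_{-1}=B_{-1}=0$. Set

$$\Psi_k=\ln\int e^{x\cdot\mathbf s+y\cdot\mathbf n-\frac a2\mathbf s\cdot A_k\mathbf s-\frac b2\mathbf n\cdot B_k\mathbf n}d\pi',\qquad \Psi_{j-1}=\frac1{m_j}\ln\mathbb E_{x_j,y_j}e^{m_j\Psi_j}.$$

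Then

$$\frac1N\mathbb E\ln\int e^{\mathcal H'-\frac12\operatorname{Var}\mathcal H'}d\pi'^{\otimes N}\le\mathbb E\Psi_0+\frac14\sum_{j=0}^k(m_{j+1}-m_j)\big(a|A_j|^2+b|B_j|^2\big). \tag{3}$$

Parisi's formula states that $\hat F(a,\lambda)$ is the infimum of the right side of (3) with $r=1$, $\mathbf s=S$, $\mathbf n=n$ and $\pi'=e^{\lambda n}\pi$. For $a=0$ it suffices to take $B_k\le1$. (See Eq. (1.3) and Theorem 1.1 in the second paper of Ref. [5].)

At fixed $aA_j$, the right side of (3) is affine in $1/a$. Hence **$\hat F$ is concave in $1/a$**. We denote by $F_{\rm RS}\ge F$ the replica-symmetric value of (2), obtained by allowing only $k=0$.

## III. Solution Without Spin-Glass Order

### A. Equations of state

The quantity $\hat F(0,\lambda)$ is the corrected free energy of a Gaussian lattice gas [17]. Let $\mu$ be a probability measure on $[0,1]$, with distribution function $\alpha$, mean $\bar Q$ and $Q_*=\max\operatorname{supp}\mu$. Let $\Phi=\Phi_\mu$ solve

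$$\Phi_u+\tfrac b2\big(\Phi_{xx}+\alpha(u)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\ln\big(2\cosh(x/2)\big).$$

Take $A_j=0$ and $\mu=\sum_j(m_{j+1}-m_j)\delta_{B_j}$ in (3). Write $\ln(1+e^x)=x/2+\ln(2\cosh(x/2))$, and absorb the linear term by shifting each $y_j$. The bound becomes

$$\mathcal P(\lambda,\mu)=\frac\lambda2+\Phi(0,h)-\frac b8(1+\bar Q)+\frac b4\int u^2d\mu,\qquad h=\lambda-\frac b2\bar Q. \tag{4}$$

Thus $\hat F(0,\lambda)=\min_\mu\mathcal P(\lambda,\mu)$.

We use the following standard facts [18,19]. The function $\Phi$ is even and smooth in $x$, with $0<\Phi_{xx}\le\frac14$ and $\Phi_x\to\pm\frac12$ as $x\to\pm\infty$. It is Lipschitz in $\alpha\in L^1$. Moreover $\Phi_\mu(0,h)$ is jointly convex in $(\mu,h)$, strictly so between distinct measures [18, Theorem 4]. Define

$$dX_u=b\alpha\Phi_x\,du+\sqrt b\,dW_u,\quad X_0=h,\qquad M_u=\tfrac12+\Phi_x(u,X_u),\quad C_u=\Phi_{xx}(u,X_u).$$

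These processes depend continuously on $\mu$ and on the parameters, and

$$dM=\sqrt b\,C\,dW,\qquad dC=-b\alpha C^2du+\sqrt b\,\Phi_{xxx}\,dW. \tag{5}$$

Also $\Phi_{xxx}\le0$ for $x\ge0$. This follows from the maximum principle, because $\Phi_{xxx}$ is odd and solves a linear homogeneous equation.

Put $\rho(x)=e^x/(1+e^x)$, $p=M_0$ and $\gamma(u)=\mathbb EM_u^2$. Then $\gamma'=b\,\mathbb EC^2$, and $M_u=\rho(X_u)$ for $u\ge Q_*$.

The first variation of (4) is $\frac b2\int\delta\alpha(u)\,(\gamma(u)-u)\,du$. So $\mu$ is the unique minimizer exactly when it is supported on the minimum points of $u\mapsto\int_u^1(\gamma(v)-v)\,dv$. These points are interior, because $p^2\le\gamma\le p$. A minimizer therefore satisfies

$$\gamma(u)=u,\qquad\gamma'(u)\le1\qquad(u\in\operatorname{supp}\mu). \tag{6}$$

Condition (6) implies

$$\operatorname{supp}\mu\subset[p^2,p],\qquad C_0=p-\gamma(1)+\int_0^1\alpha\gamma'\,du=p-\bar Q. \tag{7}$$

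We call $(h,\mu)$ *consistent* if $h>0$ and (6) holds. In that case $p>\frac12$ and $Q_*>\frac14$.

The convex function $\hat F(0,\cdot)$ is touched from above by the smooth function $\mathcal P(\cdot,\mu)$, so it is differentiable with derivative $p$. The critical points of the problem defining $F_{\rm ann}$ are thus given by

$$\mu\text{ minimizes }\mathcal P(\lambda,\cdot),\qquad\lambda=d+\tfrac12(a+b)p. \tag{8}$$

We call these *annealed solutions*. At least one exists. Each is consistent, since by (7)

$$h=d+\tfrac a2p+\tfrac b2C_0>0. \tag{9}$$

The replica-symmetric equations of Ref. [13] at $q=0$ are

$$p_0=\mathbb E\rho(\Delta),\quad Q_0=\mathbb E\rho(\Delta)^2,\quad\Delta=d+\tfrac a2p_0+\tfrac b2(p_0-Q_0)+\sqrt{bQ_0}\,\xi. \tag{10}$$

They have a solution by Brouwer's theorem, and every solution has $p_0>\frac12$. The transverse eigenvalue $\lambda_2^{(T)}$ of Ref. [13] is nonnegative exactly when

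$$b\,\mathbb E\rho'(\Delta)^2\le1. \tag{AT}$$

**Theorem 1.** *Let $a\le4$.*

1. *There is exactly one annealed solution, and its $Q_*$ is continuous in $(a,b,d)$. Equations (10) also have exactly one solution.*
2. *If (AT) holds, then $\mu=\delta_{Q_0}$ and $p=p_0$.*
3. *If (AT) fails, then $Q_*>Q_0$ and the support of $\mu$ is a nondegenerate interval.*

### B. Uniqueness of the annealed solution

Define

$$\mathcal G(p')=\inf_{\lambda'}\big[\hat F(0,\lambda')-\lambda'p'\big]+dp'+\tfrac14(a+b)p'^2.$$

We show that the density $p$ of any annealed solution is the unique maximum point of $\mathcal G$ on $[\frac12,1)$. This determines $p$, and hence $\lambda$ and $\mu$.

By (7), $\mu$ is supported in $[p-\frac14,p]$. Use its translate by $p'-p$ as a trial measure. With $U=\Phi_\mu(p-\frac14,\cdot)$ and $w=b(p'-\frac14)$, substitution in (4) gives

$$\mathcal G(p')\le g(p')+dp'+\tfrac a4p'^2+\text{const},\qquad g(p')=\min_x\big[\mathbb EU(x+\sqrt w\xi)-(p'-\tfrac12)x\big], \tag{11}$$

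with equality at $p'=p$. Let $\chi(x)=\mathbb EU''(x+\sqrt w\xi)$. At the minimum point $x\ge0$, implicit differentiation gives

$$g'=\tfrac b2\chi-x,\qquad g''=\tfrac{b^2}4\chi''-\frac{(1-\frac b2\chi')^2}{\chi}.$$

By (9), the right side of (11) is stationary at $p$.

Now $U''$ is an even probability density, decreasing for $x\ge0$ and bounded by $\frac14$. Hence $\chi'(x)\le0$ and $\chi\le\frac14$. Since $w\ge b/4$,

$$\frac{b^2}4\chi\chi''\le\frac{b^2}{4w^2}\max\phi\,\max\phi''\le\frac{4e^{-3/2}}\pi<0.3.$$

Thus $g''\le-0.7/\chi\le-2.8<-a/2$. The right side of (11) is strictly concave, which proves the claim.

### C. Comparison with the replica-symmetric solution

Let $R_w(x)=\mathbb E\rho(x+\sqrt w\xi)$, and define

$$\mathsf h(w,p)=R_w^{-1}(p),\qquad\kappa(w,p)=R_w'(\mathsf h(w,p)).$$

The density $R_w'$ is even, log-concave and at most $\frac14$. It satisfies $|(\ln R_w')'|\le1$ and, being a Gaussian convolution, $(\ln R_w')''\ge-1/w$. Differentiation gives

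$$\mathsf h_p=\frac1\kappa,\quad\mathsf h_w=-\frac{\kappa_p}2,\quad\kappa_p=(\ln R_w')'(\mathsf h),\quad-\frac\kappa{2w}\le\kappa_w=\frac12\kappa^2\kappa_{pp}\le0. \tag{12}$$

**Lemma 1.** *For a consistent pair, with $z=bQ_*$,*

$$h\le\mathsf h(z,p),\qquad p-Q_*\le\kappa(z,p)\le C_0.$$

*The last inequality is strict unless $\mu$ is a point mass.*

*Proof.* For $u\le Q_*$, let $Y_u=\kappa(b(Q_*-u),M_u)$ and $\omega=-\frac b2\kappa_{pp}(C+Y)\ge0$. By (5) and (12), the drift of $Y$ is $-\omega(C-Y)$. So the drift of $C-Y$ is $-b\alpha C^2+\omega(C-Y)$. The martingale parts have bounded integrands, and $C=Y=M(1-M)$ at time $Q_*$. Therefore

$$C_u-Y_u=\mathbb E\Big[\int_u^{Q_*}e^{-\int_u^v\omega}\,b\alpha(v)C_v^2\,dv\ \Big|\ X_u\Big]\ge0.$$

At $u=0$ this gives the last inequality and its strictness. It also shows that $Y$ is a supermartingale, so $p-Q_*=\mathbb EY_{Q_*}\le Y_0$.

The same formula holds for every starting point $x$ and gives $\Phi_{xx}(0,x)\ge\kappa(z,\frac12+\Phi_x(0,x))$. Divide by the right side and integrate over $0\le x\le h$. This gives $\mathsf h(z,p)\ge h$. ∎

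For $p\ge\frac12$, set

$$\Lambda(z,p)=p-\kappa(z,p),\qquad\mathcal A(z,p)=\mathsf h(z,p)-\tfrac b2\kappa(z,p)-\tfrac a2p-d.$$

By (12) and $a\le4$, both functions increase strictly with $p$, and $\mathcal A$ is nondecreasing in $z$. Also $z\Lambda_z\le\frac18<p^2\le\Lambda$, so $\Lambda/z$ decreases strictly with $z$. With $z_0=bQ_0$, Eqs. (10) read $\mathcal A(z_0,p_0)=0$ and $\Lambda(z_0,p_0)=z_0/b$.

Suppose that

$$\mathcal A(z,p)\ge0,\qquad\Lambda(z,p)\le z/b. \tag{13}$$

Then either $z>z_0$ or $(z,p)=(z_0,p_0)$. Indeed, if $z\le z_0$, the first inequality forces $p\ge p_0$. Then $1/b\ge\Lambda(z,p)/z\ge\Lambda(z_0,p_0)/z_0=1/b$, and equality holds throughout.

Applying this to two solutions of (10) proves that they coincide. By (9) and Lemma 1, the annealed solution also satisfies (13), with $\mathcal A>0$ unless $\mu$ is a point mass. A point mass would solve (10) and, by (6), satisfy (AT). So if (AT) fails, $\mu$ is not a point mass and $Q_*>Q_0$.

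Suppose now that (AT) holds. The pair $(\mathbb E\Delta,\delta_{Q_0})$ is then consistent. Below $Q_0$ the process $C$ is a martingale, so $\gamma'\le1$ there. Lemma 3 of Appendix A, which does not use Theorem 1, shows that every consistent pair satisfies

$$\gamma'(u)<1\qquad(u>Q_*). \tag{14}$$

Thus $\gamma(u)-u$ is nonnegative below $Q_0$ and negative above it. Hence $\delta_{Q_0}$ satisfies the condition for a minimum and is the annealed solution.

For continuity, let the parameters converge. By compactness and uniqueness, $(\lambda,\mu)$ converges, and $\gamma$ converges uniformly. Any limit point $u$ of the tops of the supports satisfies $u\ge Q_*$ and $\gamma(u)=u$. By (14), $u=Q_*$.

### D. The support

It remains to exclude gaps. For this assertion alone we rely on a recent preprint of Lopatto [10, Lemma 2.1 and Theorem 2.3]. In our normalization it states the following. Let $h>0$, and let $\alpha$ be constant near $u\in(0,1)$. Then $\gamma$ is smooth near $u$, and

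$$\mathbb E\Phi_x(u,X_u)^2\le u\gamma'(u)\ \text{ and }\ \gamma''(u)=0\quad\Longrightarrow\quad\gamma'''(u)>0.$$

We follow his argument. On a gap, $\gamma-u\gamma'$ is nonnegative at both ends by (6). It vanishes somewhere inside, by Rolle's theorem applied to $\gamma(u)/u$. It therefore has a nonpositive interior minimum, at which $\gamma''=0$ and $\gamma'''\le0$. At that point $\mathbb E\Phi_x^2=\gamma-p+\frac14<u\gamma'$, a contradiction. This completes the proof of Theorem 1.

## IV. Stability of the Solution Without Spin-Glass Order

**Theorem 2.** *Let $J,K,T>0$ and $D\ge0$.*

1. *If $a\le4$ and $aQ_*\le1$, then $F=F_{\rm ann}$, $p_1\to p$ in probability, and*
$$\nu(q_{12}^2)\to0,\qquad\nu(Q_{12})\to\int u\,d\mu,\qquad\nu(Q_{12}^2)\to\int u^2d\mu.$$
*These limits persist if the parameters depend on $N$ and converge to such a point.*
2. *In all other cases, $F<F_{\rm ann}$, $F<F_{\rm RS}$ and $\liminf_N\nu(q_{12}^2)>0$.*

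Together, Theorems 1 and 2 give the phase diagram.

| Phase | Condition | Overlaps |
|---|---|---|
| Paramagnet | $a\le4$, $aQ_*\le1$, (AT) holds | $q_{12}\to0$ and $Q_{12}\to Q_0$ |
| Biquadratic spin glass | $a\le4$, $aQ_*\le1$, (AT) fails | $q_{12}\to0$, and $Q_{12}$ has positive limiting variance |
| Spin glass | all other cases | $\liminf\nu(q_{12}^2)>0$ |

Since $Q_*$ is continuous and exceeds $\frac14$, the boundary of the spin-glass phase lies on

$$T^2=J^2Q_*.$$

By the last sentence of part 1, $\limsup_N\nu(q_{12}^2)$ tends to zero as this boundary is approached. Every point of the replica-symmetric frontier $aQ_0=1$ at which (AT) fails lies strictly inside the spin-glass phase.

### A. Adding one level

Fix an annealed solution $(\lambda,\mu)$. For $s,t\ge0$, define

$$L_x=1-\rho(x)+\rho(x)\,e^{\sqrt t\xi_2-t/2}\,e^{-s/2}\cosh(\sqrt s\xi_1),\qquad\psi(s,t)=\mathbb E\big[L_X\ln L_X\big],$$

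where $X=X_{Q_*}$, $\xi_1$ and $\xi_2$ are independent. Note that $\mathbb EL_x=1$. Set

$$\Gamma_a(s,t)=\psi(s,t)-\frac{s^2}{4a}-\frac{Q_*t}2-\frac{t^2}{4b}.$$

**Lemma 2.** *For a consistent pair with $aQ_*\le1$, $\Gamma_a(s,t)<0$ whenever $(s,t)\ne(0,0)$.*

The proof is in Appendix A. On the frontier between the two glasses, $aQ_*=\gamma'(Q_*)=1$, and the whole Hessian of $\Gamma_a$ vanishes at the origin.

To see the role of $\Gamma_a$, suppose first that $\mu$ has finitely many atoms. Append to its trial state a level $(A,B)=(q,Q)$ with exponent $m$, where $q\ge0$ and $Q\ge Q_*$. Put $s=aq$ and $t=b(Q-Q_*)$. Let $\mathcal B(m)$ be the resulting right side of (3), defined by the same formula for all $\frac12\le m\le2$.

The last term of (3) changes by $\frac{1-m}4[aq^2+b(Q^2-Q_*^2)]$. The terminal function $\ln(1+e^x)$, evaluated at $x=\lambda+y-bQ_*/2$, changes by

$$f(x)=\frac1m\ln\mathbb EL_x^m=(m-1)\,\mathbb E[L_x\ln L_x]+O((m-1)^2),$$

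uniformly in $x$.

Under the weight $\prod_je^{m_j(\Psi_j-\Psi_{j-1})}$, the variable $x$ has the law of $X$, by Girsanov's theorem. Since $m_j\le1$, Jensen's inequality at each level shows that $\mathbb E\Psi_0$ increases by at most $\ln\mathbb Ee^{f(X)}$. Hence

$$\mathcal B(m)\le\mathcal P(\lambda,\mu)+(m-1)\Gamma_a(s,t)+O((m-1)^2), \tag{15}$$

uniformly in $\mu$ and for bounded $s,t$. For general $\mu$, we apply (15) to finitely supported approximations with largest atom $Q_*$ and pass to the limit.

### B. The spin-glass phase

Suppose $aQ_*>1$. Since $\psi(s,0)=Q_*s^2/4+o(s^2)$, we can fix $s$ with $\Gamma_a(s,0)>0$.

For $m<1$, replace $\alpha$ by $\min(\alpha,m)$ on $[0,Q_*)$, so that the exponents are ordered. This changes $\mathcal P$ by $o(1-m)$, because $\alpha<1$ on that interval. It changes $\Gamma_a$ by $o(1)$. Taking $m$ close to $1$ in (15) gives

$$\hat F(a,\lambda)<\hat F(0,\lambda). \tag{16}$$

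Under the hypothesis of part 2, every annealed solution has $aQ_*>1$. For $a>4$ this follows from $Q_*>\frac14$.

We claim that (16) holds at every maximizer $\lambda$ of (2). Otherwise, a supporting line of $\hat F(a,\cdot)$ at $\lambda$ would touch both $\hat F(0,\cdot)$ and the parabola $F+(\cdot-d)^2/(a+b)$ from below. Their derivatives would agree, so $\lambda$ would be an annealed solution, for which (16) has been proved. The claim follows, and with it $F<F_{\rm ann}$.

*The overlap.* Replace $a$ by $a'$ in $\mathcal H-\frac12\operatorname{Var}\mathcal H$, keeping the remaining term $N[dp_1+\frac{a+b}4p_1^2]$ fixed. The resulting free energy $\tilde F_N(a')$ is semiconvex near $a$, uniformly in $N$, and $\tilde F_N'(a)=-\frac14\nu(q_{12}^2)$. Its limit $\tilde F(a')$ is (2) with $\hat F(a',\lambda)$ in place of $\hat F(a,\lambda)$.

Let $\lambda'$ be a maximizer for $a'$. For $a''<a<a'$, concavity in $1/a$ gives

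$$\frac{\tilde F(a)-\tilde F(a')}{1/a-1/a'}\ge\frac{\hat F(a,\lambda')-\hat F(a',\lambda')}{1/a-1/a'}\ge\frac{\hat F(a'',\lambda')-\hat F(a,\lambda')}{1/a''-1/a}.$$

Along a subsequence $a'\downarrow a$, $\lambda'$ tends to a maximizer of (2). By (16), the last ratio then has a positive limit if $a''$ is small. Semiconvexity gives $\limsup\tilde F_N'(a)<0$, as required.

*Replica symmetry.* Fix a maximizer $\lambda$ of (2), and let $(q,Q)$ minimize (3) among states with $k=0$. If $q=0$, the value is at least $\hat F(0,\lambda)>\hat F(a,\lambda)$.

If $q>0$, stationarity gives $q=\mathbb E\langle S\rangle^2$, where the brackets denote the single-site average. The function $\langle S\rangle$ is odd and nonlinear in the Gaussian field $x$, whose variance is $aq$. Poincaré's inequality therefore gives $a\,\mathbb E v^2>1$, where $v=\langle S^2\rangle-\langle S\rangle^2$.

Append the level $(q+s/a,Q)$. As in (15), the derivative of the bound at $m=1$ is $\frac{s^2}4(\mathbb Ev^2-1/a)+o(s^2)$, which is positive for small $s$. Taking $m<1$ lowers the bound. In both cases $F<F_{\rm RS}$, and part 2 is proved.

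### C. Absence of spin-glass order

Let $a\le4$, and let $(\lambda,\mu)$ be the annealed solution. Suppose first that $aQ_*<1$, and fix any $Q_1>Q_*$ with $aQ_1<1$.

Consider the corrected model at this $\lambda$, with a coupling $a'\in(0,a]$. Let $\hat Z_2(q,Q)$ be the partition function of two replicas constrained by $q_{12}=q$ and $Q_{12}=Q$. We claim that for some $c>0$, uniformly in $a',q,Q$,

$$\frac1N\mathbb E\ln\hat Z_2(q,Q)\le2\hat F_N(0,\lambda)-c\big(q^2+\mathbf 1_{Q>Q_1}\big)+o(1). \tag{17}$$

By spin-flip symmetry we may take $q\ge0$.

*The case $Q\le Q_1$.* Apply Jensen's inequality to the bilinear couplings only. Their average gives the factor $e^{Na'q^2/2}$. Given the occupations, $Nq_{12}$ is under $\pi$ a sum of $NQ$ independent signs. It equals $Nq$ with probability at most $e^{-Nq^2/(2Q_1)}$. This proves (17), since $a'<1/Q_1$ uniformly.

*The case $Q>Q_1$.* Apply (3) to pairs of spins, with $\mathbf s=(S,S')$, $\mathbf n=(n,n')$ and

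$$\pi'=e^{\lambda(n+n')+a'qSS'+bQnn'}\,\pi\otimes\pi.$$

On the constraint, the weight in (3) is the weight in $\hat Z_2$ multiplied by $e^{N(a'q^2+bQ^2)/2}$.

Take the state of Sec. IV A with $1\le m\le2$. Multiply each $A_j$ and $B_j$, including the new level, by the $2\times2$ matrix of ones. Halve every exponent except the final one, which stays equal to $1$. This is a valid trial state.

The cross terms in $\pi'$ cancel those in the terminal function, which becomes twice the one-replica terminal function. Because the exponents are halved, $\mathbb E\Psi_0$ doubles as well. The last term of (3), minus $\frac12(a'q^2+bQ^2)$, equals

$$\frac b2\int u^2d\mu+\frac{1-m}2\big[a'q^2+b(Q^2-Q_*^2)\big].$$

Thus the left side of (17) is at most $2\mathcal B(m)$.

Now $\Gamma_{a'}\le\Gamma_a$. By Lemma 2, $\Gamma_a$ is bounded above by a negative constant on the compact set $0\le s\le a$, $b(Q_1-Q_*)\le t\le b$. Choosing $m$ slightly larger than $1$ in (15) proves (17).

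*The free energy.* Put $\varepsilon_N(a')=\hat F_N(0,\lambda)-\hat F_N(a',\lambda)$, and let $\hat\nu$ be the average in the corrected model. The pair $(q,Q)$ takes $O(N^2)$ values. So (17) and Gaussian concentration give, for every $\eta>0$ and large $N$,

$$\hat\nu\Big(c\big(q_{12}^2+\mathbf 1_{Q_{12}>Q_1}\big)>2\varepsilon_N(a')+\eta\Big)\le e^{-c_\eta N}. \tag{18}$$

Hence

$$4\varepsilon_N'=\hat\nu(q_{12}^2)\le(2\varepsilon_N+\eta)/c+o(1).$$

Since $\varepsilon_N(0)=0$, Gronwall's lemma gives $\varepsilon_N(a)\to0$. Thus $\hat F(a,\lambda)=\hat F(0,\lambda)$.

If $aQ_*=1$, the same argument applies to every smaller coupling at this $\lambda$, and the equality follows by continuity. Since $\lambda$ is the maximizer for $F_{\rm ann}$, we obtain $F=F_{\rm ann}$.

*The density.* Put $\lambda'=d+\frac12(a+b)p'$. The free energy of (1) restricted to $p_1=p'$ is at most $\hat F(0,\lambda')-(\lambda'-d)^2/(a+b)+o(1)$. By Theorem 1, this function attains its maximum $F$ only at $p'=p$. So $\nu(|p_1-p|>\eta)$ is exponentially small for every $\eta>0$.

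The Gibbs weight of (1) is proportional to the corrected weight times $e^{N(a+b)(p_1-p)^2/4}$. This factor is at least $1$, and is at most $e^{N(a+b)\eta^2/4}$ when $|p_1-p|\le\eta$. Exponential bounds therefore pass from $\hat\nu$ to $\nu$. When $aQ_*<1$, (18) gives for every $\eta>0$ and large $N$

$$\nu(|q_{12}|>\eta)+\nu(Q_{12}>Q_*+\eta)\le e^{-c_\eta N}. \tag{19}$$

*The moments.* Let $aQ_*\le1$. Restrict the model to $|p_1-p|\le\eta_N$, where $\eta_N\to0$ so slowly that this event has probability tending to one. The extra factor above is then $e^{o(N)}$.

Deform $\mathcal H-\frac12\operatorname{Var}\mathcal H$ in each of the three ways below. The second column follows from Gaussian integration by parts. The third is the bound (3), with $A_j=0$ and the same fields $y_j$ as for $\mu$, omitting the constant $-\frac14(a+b)p^2$.

| Deformation | Derivative of the free energy at $\epsilon=0$ | Limiting upper bound |
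|---|---|---|
| $a\to a+\epsilon$ | $-\frac14\nu(q_{12}^2)$ | $\mathcal P(\lambda,\mu)$ |
| $b\to b+\epsilon$ | $-\frac14\nu(Q_{12}^2)$ | $\mathcal P(\lambda,\mu)-\frac{b\epsilon}{4(b+\epsilon)}\int u^2d\mu$ |
| $n_i\to n_i+\epsilon$ in the biquadratic term | $-\frac b2\nu\big((p_1+p_2)Q_{12}\big)$ | $\mathcal P(\lambda-\epsilon b\bar Q,\mu)-\frac12\epsilon^2b\bar Q$ |

Each deformed free energy is semiconvex near $\epsilon=0$, uniformly in $N$. Each upper bound is differentiable and is attained at $\epsilon=0$. The derivatives therefore converge to those of the bounds, which are $0$, $-\frac14\int u^2d\mu$ and $-bp\bar Q$. These are the three limits in part 1.

If the parameters depend on $N$ and converge, every free energy used for the density and the moments changes by $o(1)$. The same argument then applies, and Theorem 2 is proved.

### D. Strong biquadratic couplings

**Corollary.** *Fix $J>0$ and $D\ge0$, and let $K$ be large enough. The system is a spin glass for $T\le0.787J$ and a biquadratic spin glass for $0.815J\le T\le J$.*

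*Proof.* By Theorem 2 we may assume $J/2\le T\le J$. Then $a$ and $d$ are bounded, and $b\to\infty$.

In (10), put $y_0=\mathbb E\Delta/\sqrt{bQ_0}$. Then

$$p_0=\mathsf N(y_0)+o(1),\qquad p_0-Q_0=\frac{\phi(y_0)+o(1)}{\sqrt{bQ_0}}.$$

So $y_0$ tends to the positive root of $2y\mathsf N(y)=\phi(y)$, which exceeds $0.305$. Hence $Q_*\ge Q_0>0.787^2$ for large $K$. The left side of (AT) is of order $\sqrt b$, so (AT) fails.

For the upper bound, write $p=\mathsf N(y)$, $w=bp^2$ and $f=\frac12+\Phi_x(p^2,\cdot)$. By (7),

$$p=\mathbb Ef(h+\sqrt w\xi),\qquad\sqrt w\,C_0=\mathbb E\,\xi f(h+\sqrt w\xi).$$

Since $0\le f\le1$ and $f(x)+f(-x)=1$, the first identity gives $y\le h/\sqrt w$. Among functions with values in $[0,1]$ and mean $p$, the second expectation is largest for the indicator of a half-line. Thus $C_0\le\phi(y)/\sqrt w$.

Equation (9) now gives $2y\mathsf N(y)^2\le\phi(y)+o(1)$. For large $K$ this forces $y<0.42$, so $Q_*\le p<0.815^2$. ∎

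Since (AT) holds for $b\le16$ and $aQ_*<1$ for $a\le1$, all three phases occur.

### E. Fluctuations of the spin overlap

**Theorem 3.** *Let $a\le4$ and $aQ_*<1$. Put $\tilde Q=\min(Q_{12},Q_*)$ and $\sigma^2=\tilde Q/(1-a\tilde Q)$. Then*

$$N\nu(q_{12}^2)-\nu(\sigma^2)\to0.$$

*Moreover, for every real $\tau$ and every bounded function $G$,*

$$\nu\big(e^{i\tau\sqrt Nq_{12}}G(Q_{12})\big)-\nu\big(e^{-\tau^2\sigma^2/2}G(Q_{12})\big)\to0.$$

*Proof.* Write $q=q_{12}$ and $Q=Q_{12}$. By (19), we may replace $\sigma^2$ by $\mathbf 1_{Q\le Q_1}Q/(1-aQ)$ and assume that $G$ vanishes above $Q_1$.

Multiply the bilinear couplings of site $N$ by $\sqrt v$, where $0\le v\le1$. Add $(1-v)\frac a{2N}n_N\sum_{i<N}n_i$ to $-\beta H$, and call the resulting average $\nu_v$. Put

$$e_{ll'}=S_N^lS_N^{l'},\qquad q_{ll'}^-=q_{ll'}-e_{ll'}/N,\qquad U_{ll'}=e_{ll'}q_{ll'}^-.$$

The added term cancels the diagonal terms in Gaussian integration by parts. For a function $f$ of $k$ replicas,

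$$\frac d{dv}\nu_v(f)=a\,\nu_v\Big(f\Big[\sum_{l<l'\le k}U_{ll'}-k\sum_{l\le k}U_{l,k+1}+\tfrac{k(k+1)}2U_{k+1,k+2}\Big]\Big).$$

In particular, $\nu_v(f)\le\text{const}\cdot\nu(f)$ for $f\ge0$.

At $v=0$, the sign of each $S_N^l$ can be flipped independently. So for $f=f(q_{12}^-,Q)$, the quantity $\nu_v(e_{12}f)$ vanishes at $v=0$, and only $U_{12}$ contributes to its derivative there. Taylor's formula gives

$$\nu(e_{12}f)=a\,\nu(e_{12}^2\,q_{12}^-f)+O\Big(\max_{l<l'\le6}\nu\big(|f|\,|q_{ll'}^-|^2\big)\Big). \tag{20}$$

By symmetry between sites, $e_{12}$ and $e_{12}^2$ may be replaced by $q$ and $Q$ when they multiply a function of $(q,Q)$.

First take $f=q_{12}^-\mathbf 1_{Q\le Q_1}/(1-aQ)$. Then (19), (20) and Hölder's inequality give

$$\nu(q^2)=N^{-1}\nu(\sigma^2)+O\big(\nu(|q|^3)\big)+o(N^{-1}).$$

By (19), $\nu(|q|^3)\le\eta\,\nu(q^2)+e^{-c_\eta N}$ for every $\eta>0$. The first assertion follows, and in particular $\nu(q^2)=O(1/N)$.

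Next take $f=e^{i\tau\sqrt Nq_{12}^-}G(Q)/(1-aQ)$, and put $Y=\sqrt Nq$. Expanding the exponential to first order in $e_{12}/\sqrt N$, we obtain

$$\nu(Ye^{i\tau Y}G)=i\tau\,\nu(\sigma^2e^{i\tau Y}G)+O(N^{-1/2}),$$

uniformly for bounded $\tau$ and $G$. Hence the $\tau$-derivative of $\nu(e^{i\tau Y+(\tau^2-\tau_0^2)\sigma^2/2}G)$ is $O(N^{-1/2})$. Integration from $0$ to $\tau_0$ completes the proof. ∎

## V. Conclusions

For $J,K>0$ and $D\ge0$, the model (1) has the three phases proposed in Ref. [13]. The de Almeida–Thouless condition separates the paramagnet from the biquadratic spin glass exactly. Spin-glass order appears continuously on $T^2=J^2Q_*$, and replica symmetry is broken throughout both glass phases.

The full Parisi solution does move the frontier between the two glasses, always in favor of the spin glass. For large $K$ the displacement is small. The frontier lies between $0.787J$ and $0.815J$, while the replica-symmetric limit is $0.7876\ldots J$.

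Three questions remain. We have not shown that $T^2=J^2Q_*$ has a single solution $T$ for each $K$. In the biquadratic spin glass we have identified only the first two moments of $Q_{12}$, although the methods of Ref. [20] may give its whole law. Finally, our estimates use $p\ge\frac12$ and do not cover strongly negative $D$, where first-order transitions are expected [12].

## Appendix A: Proof of the stability inequality

Fix a consistent pair and put $z=bQ_*$. Beyond time $Q_*$ the drift of $X$ is $\frac b2\tanh(x/2)$, and we continue the process with this drift for all times. Put

$$\rho_t=\rho(X_{Q_*+t/b}),\qquad V(t)=\mathbb E\rho_t^2(1-\rho_t)^2,\qquad\bar V=\sup_{t\ge0}V(t).$$

Then $\mathbb E\rho_t=p$, $\mathbb E\rho_t^2=Q_*+\int_0^tV$, and $bV(0)\le1$.

**Lemma 3.** *At least one of the following holds:*

- *(I) $\bar V(z+e)<Q_*$;*
- *(II) $z\ge36$, and $bV(t)\le e^{-t/72}$ for all $t\ge0$.*

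*In either case $bV(t)<1$ for $t>0$, which is (14).*

*Proof.* We distinguish three cases, with $\theta=h/(bp^2)$.

*Case $z\le36$.* Condition on the Brownian bridge of $W$ on $[0,u]$. The drift increases with $x$, so $X_u$ is a function of $\sqrt b\,W_u$ with derivative at least $1$. For $u\ge Q_*$, its density is therefore at most $(2\pi z)^{-1/2}$. Since $\int\rho'=1$ and $\int\rho'^2=\frac16$,

$$\bar V\le\min\Big(\frac1{16},\frac1{6\sqrt{2\pi z}}\Big),\qquad Q_*\ge\max\Big(\frac14,\frac12-\frac1{\sqrt{2\pi z}}\Big).$$

For $z\le1$ we get $\bar V(z+e)\le(1+e)/16<\frac14$. For $1\le z\le4$ we get $\bar V(z+e)\le(1+e)/15<\frac14$. For $4\le z\le36$, (I) follows from

$$\sqrt z+\frac{6+e}{\sqrt z}<7.46<3\sqrt{2\pi}.$$

*Case $z\ge36$ and $\theta^2>2/9$.* Put $\zeta=\sqrt2\,p/3$. Since $z\le bp$, we have $h\ge\zeta z$. Lemma 1 and $1-\rho(x)\le e^{-\zeta x}$ give

$$1-p\le1-R_z(h)\le e^{-\zeta^2z/2}=e^{-p^2z/9}.$$

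In particular $-\ln(1-p)\ge4p^2\ge4p-1$. On $[\frac12,0.9]$ the convex function $-\ln(1-p)$ lies strictly below $4p-1$, as one checks at the endpoints. Hence $p>0.9$ and $1-p\le e^{-0.09z}$. Since $\bar V\le(1-p)/4$,

$$\bar V(z+e)\le\tfrac14(z+e)e^{-0.09z}<0.4<p^2\le Q_*.$$

So (I) holds.

*Case $z\ge36$ and $\theta^2\le2/9$.* Say that $f$ *leans right* if $f(x)\ge f(-x)$ for $x\ge0$, and define leaning left by the opposite inequality.

An integrable log-concave function leans right exactly when its superlevel sets are intervals with nonnegative midpoints. The convolution of the indicators of two such intervals is symmetric and unimodal about a nonnegative point. Hence leaning right is preserved by convolution of log-concave functions, and so is leaning left.

Let $\mathcal C$ be the class of positive log-concave $f$ such that $f$ leans right, $e^{-\theta x}f$ leans left, and both are integrable. This class is closed under convolution and under multiplication by positive even log-concave functions. It contains the centered Gaussians and $\operatorname{sech}^3(x/2)$.

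Approximate $\mu$ by finitely supported measures on $[p^2,Q_*]$, keeping $h$ and $\theta$ fixed. At time $p^2$, $X$ is Gaussian with mean $h$ and variance $bp^2$, so its density belongs to $\mathcal C$.

Let $r_u$ be the density of $X_u$ multiplied by $e^{-\alpha(u)\Phi(u,\cdot)}$. Where $\alpha$ is constant, $r_u$ evolves by the heat equation. At an atom, it is multiplied by the even log-concave function $e^{-\mu(\{u\})\Phi}$. Therefore $X_{Q_*}$ has density $r(x)\cosh(x/2)$ with $r\in\mathcal C$.

At time $Q_*+t/b$ the density is $e^{-t/8}\cosh(x/2)\,\mathbb Er(x+\sqrt t\xi)$. Thus

$$V(t)=\tfrac1{16}e^{-t/8}\,\mathbb Eg(\sqrt t\xi),\qquad g=r*\operatorname{sech}^3(\cdot/2)\in\mathcal C.$$

Membership in $\mathcal C$ gives $0\le\theta'\le\theta$, where $\theta'=(\ln g)'(0)$. Log-concavity gives $g(x)\le g(0)e^{\theta'x}$. Hence

$$V(t)\le V(0)e^{-t/8+\theta^2t/2}\le V(0)e^{-t/72}.$$

This passes to the limit in the approximation and proves (II). ∎

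*Proof of Lemma 2.* It suffices to take $a=1/Q_*$.

We interpret $\psi$ through an inference problem. Given $X_{Q_*}$, draw $S$ with $\mathbb P(S=1)=\mathbb P(S=-1)=\rho_0/2$. Observe $X_{Q_*}$, $Y_1=\sqrt s\,S+\xi_1$ and $Y_2=\sqrt t\,n+\xi_2$. Let $\hat q$ and $\hat Q$ be the mean squares of the posterior means of $S$ and $n$. The variable $L_X$ is the likelihood ratio against pure noise, and the standard derivative formula for Gaussian channels [21] gives

$$\psi_s=\hat q/2,\qquad\psi_t=\hat Q/2.$$

In particular, $\Gamma_a\to-\infty$ at infinity. If the lemma failed, $\Gamma_a$ would have a global maximum at some $(s,t)\ne(0,0)$. There

$$\hat q=Q_*s,\qquad\hat Q=Q_*+t/b. \tag{A1}$$

These equations also hold for a maximum on an axis, because $\hat q=0$ at $s=0$ and $\hat Q\ge Q_*$ everywhere. Since $\hat q\le p\le2p^2\le2Q_*$, we have $s\le2$.

After observing $Y_2$, the posterior probability $r$ that $n=1$ has the law of $\rho_t$. Put

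$$c_s=\cosh s-1,\qquad\ell=e^{-s/2}\cosh(\sqrt sY_1),\qquad L=1-r+r\ell.$$

Given $r$, the observation $Y_1$ has density $L$ with respect to the standard Gaussian law, whose expectation we denote by $\mathbb E_0$. The posterior means of $n$ and $S$ are $r\ell/L$ and $re^{-s/2}\sinh(\sqrt sY_1)/L$. Therefore

$$\hat Q=\mathbb Er^2+\mathbb E\Big[r^2(1-r)^2\,\mathbb E_0\frac{(\ell-1)^2}L\Big],\qquad\hat Q-\hat q=e^{-s}\,\mathbb E\Big[r^2\,\mathbb E_0\frac1L\Big]\ge e^{-s}\,\mathbb Er^2.$$

We claim that $\mathbb E_0[(\ell-1)^2/L]\le c_s$. By convexity, $1/L\le1-r+r/\ell$. Also $\mathbb E_0(\ell-1)^2=c_s$ and $\mathbb E_0[(\ell-1)^2/\ell]=\mathbb E_0[1/\ell]-1$.

Now $e^{-s}\mathbb E_0[1/\ell]=\mathbb E_0[\ell\operatorname{sech}^2(\sqrt sY_1)]$ is the minimal mean square error for estimating a uniform sign from $Y_1$. The best linear estimator bounds it by $1/(1+s)$. Finally, $e^s/(1+s)\le\cosh s$ because $\tanh s\le s$. This proves the claim.

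Put $\delta=\int_0^tV=\mathbb Er^2-Q_*$. Equations (A1) now imply

$$t/b\le\delta+c_sV(t), \tag{A2}$$

$$Q_*(s-1+e^{-s})\le(1-e^{-s})\delta+c_sV(t). \tag{A3}$$

If $s=0$, (A2) reads $t\le\int_0^tbV$, which forces $t=0$ by Lemma 3. So $0<s\le2$. In this range,

$$s-1+e^{-s}\ge\tfrac12s^2e^{-s/3}\ge c_se^{-s/2}.$$

The first inequality is Jensen's, applied to $s^2\int_0^1(1-u)e^{-su}du$. The second follows from $c_s\le\frac12s^2e^{s^2/12}$. Since $1-e^{-s}=e^{-s/2}\sqrt{2c_s}$, (A3) gives

$$Q_*\le\delta\sqrt{2/c_s}+e\,V(t). \tag{A4}$$

Suppose (I) holds, so that $b\bar V<1$. From $\delta\le\bar Vt$ and (A2), we get $\delta\le c_sb\bar V^2/(1-b\bar V)$. Since $\sqrt{2c_s}\le2\sinh1<e$, (A4) gives $Q_*\le e\bar V/(1-b\bar V)$. This says $Q_*\le\bar V(z+e)$, contrary to (I).

Suppose (II) holds. Then (A2) gives $t\le72(1-e^{-t/72})+c_se^{-t/72}$, so that

$$c_s\ge72+(t-72)e^{t/72}\ge t^2/144.$$

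Hence $b\delta\le t\le12\sqrt{c_s}$. Now (A4) gives $z\le12\sqrt2+e<20$, contrary to $z\ge36$. ∎
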